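\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\setX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\blk}{\mathcal{B}}
\newcommand{\nul}{\mathcal{N}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Convergence in Every Dimension for a Class of Fully Deterministic Simulated Annealing Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that simulated annealing on $[0,1]^d$, driven by an unrandomized Sobol' or Faure sequence, converges to the global maximum in every dimension and from every starting point. The result holds for truncated Gaussian, Cauchy and Ingber random walks whose scales have a positive limit, for temperatures satisfying $\sum_n T_n\log n<\infty$, and for continuous objectives whose suboptimal level sets are each covered by countably many smooth hypersurfaces. This includes all real analytic objectives. Earlier convergence results for this algorithm needed either $d=1$ or random digits in the input. We also treat scales $\sigma_n\to0$. For Cauchy walks and continuous subanalytic objectives without plateaus, every non-increasing schedule $\sigma_n=n^{-o(1)}$ gives convergence, with a polynomial rate for the best value found. For Student's $t_\nu$ walks in dimension $d\geq2$ and generic smooth objectives with inward-pointing gradient, it suffices that $n\sigma_n^{\nu d}\to\infty$, the scale being updated at powers of the base.

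\textit{Keywords:} Ax--Schanuel theorem; Digital sequences; Global optimization; Simulated annealing
\end{abstract}

\section{Introduction}

Simulated annealing (SA) searches for the maximum $\varphi^*$ of a function $\varphi$ by proposing moves from the current point. Upward moves are always accepted, and downward moves are accepted less and less often as a temperature $T_n$ decreases. When the algorithm is driven by independent uniform numbers, its convergence on bounded subsets of $\R^d$ is well understood. See \citet{Belisle} for a fixed proposal kernel, and \citet{Yang} and \citet{GB18} for kernels that shrink over time.

\citet{GB17} replaced the random input by a quasi-Monte Carlo sequence, such as the Sobol' sequence, and reported large gains in numerical experiments. They proved almost sure convergence provided that all digits of the input beyond some finite rank $R$ are drawn at random. For the fully deterministic algorithm ($R=\infty$), which they single out as being of particular interest, they obtained convergence only when $d=1$. The extension to time-varying kernels in \citet[Theorem 3]{GB18} has the same restriction.

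The obstacle is the following. If $\varphi(x^n)$ converges to a value $l<\varphi^*$, the states $x^n$ accumulate on the level set $\{\varphi=l\}$. They cannot rest there for long, because an equidistributed input would then produce a better proposal. When $d=1$ the level set is finite, very few inputs lead from one of its points to another, and so long rests must occur. When $d\geq2$, the inputs that lead from some point of a hypersurface to another can fill a set of positive volume. The algorithm could therefore hop along the level set forever, and always be in the wrong place when a useful input arrives.

We show that this does not happen for the standard sequences and kernels, under the cooling condition $\sum_nT_n\log n<\infty$ of the two papers above. Theorem \ref{thm:1} gives convergence in every dimension for Sobol' and Faure inputs and for Gaussian, Cauchy and \citet{Ingber} walks with a positive limiting scale. It requires that $\varphi$ be continuous and that each level set below $\varphi^*$ be covered by countably many smooth hypersurfaces. Theorem \ref{thm:2} adds a polynomial rate and allows slowly vanishing scales, for Cauchy walks and subanalytic objectives without plateaus. Theorem \ref{thm:3} reaches the shrinking rate of \citet{GB18}, for Student's $t$ walks and generic smooth objectives whose gradient points inward on the boundary. We know of no earlier convergence proof for the deterministic algorithm with $d\geq2$.

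The proofs exploit the strong dependence between successive Sobol' points: two points with nearby indices usually differ by a vector with a small denominator. A limiting stretch of input thus has only $d$ free real parameters, however long it is, whereas each hop along a hypersurface imposes one more equation. We show that for almost every value of the parameters these equations have no common solution. For Gaussian walks this follows from monotonicity. The truncated Cauchy and Ingber walks need not be monotone, and for them we use the transcendence theorem of \citet{Ax}.

Other deterministic results concern different algorithms or different inputs. In quasi-random search \citep[Chapter 6]{Nied} the proposals do not depend on the state. \citet{Auger} prove convergence for an evolution strategy with quasi-random mutations that has its own sampling and step-size rules. The theory of Markov chain quasi-Monte Carlo \citep{CDO} assumes completely uniformly distributed input, which the dependence just described rules out.

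Section \ref{sec:setting} describes the algorithm. Section \ref{sec:main} states the theorems, Section \ref{sec:ex} gives examples, and Section \ref{sec:proofs} contains the proofs.

\section{Setting\label{sec:setting}}

\subsection{Notation and conventions}

Throughout, $\setX=[0,1]^d$, the function $\varphi:\setX\to\R$ is continuous, $\varphi^*=\max\varphi$ and $\setX_l=\{x\in\setX:\varphi(x)=l\}$. For points, superscripts denote time and subscripts denote coordinates. We write $1:d$ for $\{1,\dots,d\}$, $\|\cdot\|$ for the supremum norm and $B_\delta(x)$ for its closed balls. For $I\subseteq1:d$, $\R^I$ is the space of vectors whose coordinates outside $I$ vanish. \emph{Smooth} means $C^\infty$, \emph{null} refers to Lebesgue measure, and a \emph{box} is a product of intervals.

\subsection{Simulated annealing algorithms}

A random walk kernel is specified by a continuous \emph{shape} $f:\R\to\R_{>0}$ and a \emph{scale} $\sigma\in\R^d_{>0}$. Its density at $y\in\setX$, given $x$, is proportional to $\prod_if((y_i-x_i)/\sigma_i)$. Let $G(z)=\int_0^zf$. The inverse Rosenblatt transformation $y=q_\sigma(x,u)$ of this kernel is given by
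\begin{equation}\label{eq:q}
G\Big(\frac{y_i-x_i}{\sigma_i}\Big)=(1-u_i)\,G\Big(\frac{-x_i}{\sigma_i}\Big)+u_i\,G\Big(\frac{1-x_i}{\sigma_i}\Big),\qquad i\in1:d.
\end{equation}
It is jointly continuous in $(\sigma,x,u)$, and $q_\sigma(x,\cdot)$ maps $[0,1]^d$ onto $\setX$. The Gaussian shape is $e^{-z^2/2}$. The Student shape is $(1+z^2/\nu)^{-(\nu+1)/2}$, and $\nu=1$ gives the Cauchy shape. The adaptive simulated annealing (ASA) kernel of \citet{Ingber} has shape $(1+|z|)^{-1}$.

Given $x^0\in\setX$, scales $\sigma_n$, temperatures $T_n>0$ and inputs $(u^n,w^n)\in[0,1)^d\times[0,1)$, the algorithm computes, for $n\geq1$,
$$
y^n=q_{\sigma_n}(x^{n-1},u^n),\qquad
x^n=\begin{cases}y^n&\text{if }w^n\leq\exp\{(\varphi(y^n)-\varphi(x^{n-1}))/T_n\},\\x^{n-1}&\text{otherwise.}\end{cases}
$$

\subsection{A class of deterministic input sequences}

Fix a base $b\geq2$. A \emph{block} of length $b^m$ is a set of indices $\{ab^m,\dots,(a+1)b^m-1\}$, with $a,m\geq0$ integers. An \emph{elementary box} is a subset of $[0,1)^d$ of the form $\prod_i[a_ib^{-m_i},(a_i+1)b^{-m_i})$, with $a_i,m_i\geq0$ integers. The sequence $(u^n)_{n\geq0}$ is a \emph{$(t,d)$-sequence} if, for all $m\geq t$, every block of length $b^m$ puts exactly $b^t$ points in every elementary box of volume $b^{t-m}$.

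\begin{definition}
A $(t,d)$-sequence is \emph{triangular} if, whenever $n\neq n'$ lie in a common block of length $b^m$, every coordinate of $u^n-u^{n'}$ is a non-zero integer multiple of $b^{-m}$.
\end{definition}

A digital $(t,d)$-sequence with non-singular upper triangular generating matrices is triangular. Indeed, $n$ and $n'$ differ only in their $m$ lowest digits. Hence $u^n_i$ and $u^{n'}_i$ agree beyond their first $m$ digits, and they differ within these. The Sobol' and Faure sequences have such matrices \citep[Chapter 8]{DP}.

\section{Consistency of deterministic SA algorithms\label{sec:main}}

\subsection{Assumptions and additional notation}

\begin{definition}
A set $S\subset\R^d$ is \emph{thin} if it is contained in a countable union of sets $\{g=0\}$, where each $g$ is a smooth function on an open subset of $\R^d$ whose gradient never vanishes.
\end{definition}

The following conditions are in force in all three theorems.
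\begin{itemize}
\item[$(A_1)$] $\sum_{n}T_n\log n<\infty$.
\item[$(B_1)$] $(u^n)_{n\geq0}$ is a triangular $(t,d)$-sequence in base $b$.
\item[$(B_2)$] $(w^n)_{n\geq0}$ is a $(0,1)$-sequence in base $b$, and $w^0=0$.
\end{itemize}
Each theorem uses one condition on the kernels and one on the objective.
\begin{itemize}
\item[$(C_1)$] $f$ is the Cauchy shape, the ASA shape, or a smooth shape with $(\log f)''<0$. The scales converge to some $\sigma\in\R_{>0}^d$.
\item[$(C_2)$] $f$ is the Cauchy shape, and each coordinate of $\sigma_n$ is non-increasing in $n$. We write $\underline\sigma_n=\min_i\sigma_{n,i}$.
\item[$(C_3)$] $f$ is the Student shape with $\nu\geq1$. All coordinates have the same scale, also denoted by $\sigma_n$, which is constant on each interval $b^m\leq n<b^{m+1}$. Moreover, $\sigma_n\to0$ and $n\sigma_n^{\nu d}\to\infty$.
\item[$(D_1)$] $\setX_l$ is thin for every $l<\varphi^*$.
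\item[$(D_2)$] The graph of $\varphi$ is a subanalytic subset of $\R^{d+1}$, and $\setX_l$ has empty interior for every $l<\varphi^*$.
\item[$(D_3)$] $\varphi$ is $C^2$ near $\setX$, with $\partial_i\varphi>0$ on the face $x_i=0$ and $\partial_i\varphi<0$ on the face $x_i=1$, for all $i$. Its critical points in $\setX$ are non-degenerate. If $c$ is a local maximizer and $z\in\setX_{\varphi(c)}\setminus\{c\}$, then $\partial_i\varphi(z)\neq0$ for some $i$ such that $z_i\neq c_i$.
\end{itemize}

\subsection{Discussion of the assumptions}

Conditions $(A_1)$ and $(B_2)$ are those of \citet{GB17,GB18}. Triangularity is an additional requirement. Both $(B_1)$ and $(B_2)$ hold when $(u^n,w^n)$ is a $(d+1)$-dimensional Sobol' or Faure sequence. We make no claim about arbitrary $(t,d)$-sequences, or about kernels other than those listed.

Condition $(D_1)$ takes the place of the bound on the Minkowski content of the level sets used in those papers, and like that bound it excludes plateaus. It asks for smooth hypersurfaces, but puts no limit on their total area. It holds if $\varphi$ is smooth on an open set whose complement in $\setX$ is thin, and has at each point of that open set a non-zero derivative of some positive order. Indeed, at such a point of $\setX_l$ one can take for $g$ a derivative of $\varphi-l$ whose order is one less than the order of vanishing. In particular, $\varphi$ may have kinks, ridges and infinitely many modes.

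Condition $(D_2)$ implies $(D_1)$; see fact (O3) in Section \ref{sub:p2}. The last two requirements in $(D_3)$ exclude accidental degeneracies, and they hold generically (Corollary \ref{cor:2}).

\subsection{Main results}

\begin{thm}\label{thm:1}
Assume $(A_1)$, $(B_1)$, $(B_2)$, $(C_1)$ and $(D_1)$. Then $\varphi(x^n)\to\varphi^*$ for every $x^0\in\setX$.
\end{thm}

\begin{thm}\label{thm:2}
Assume $(A_1)$, $(B_1)$, $(B_2)$, $(C_2)$ and $(D_2)$. There exist $\tau>0$, depending only on $d$ and $\varphi$, and $n_0$, not depending on $x^0$, such that
$$
\varphi^*-\max_{n/2\leq k\leq n}\varphi(x^k)\leq n^{-\tau}\qquad\text{for all }n\geq n_0\text{ with }\underline\sigma_n\geq n^{-\tau}.
$$
If $\underline\sigma_n\geq n^{-\tau}$ for infinitely many $n$, then $\varphi(x^n)\to\varphi^*$ for every $x^0\in\setX$.
\end{thm}

The exponent $\tau$ is not explicit and may be very small. Theorem \ref{thm:2} therefore does not reach the schedules with $n^{1/d}\sigma_n\to\infty$ that \citet[Corollary 1]{GB18} consider for Cauchy walks. The next result does, for a different class of objectives.

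\begin{thm}\label{thm:3}
Let $d\geq2$ and assume $(A_1)$, $(B_1)$, $(B_2)$, $(C_3)$ and $(D_3)$. Then $\varphi(x^n)\to\varphi^*$ for every $x^0\in\setX$.
\end{thm}

\begin{rem}
The acceptance rule enters the proofs only through Lemma \ref{lem:tv}. The three theorems thus also hold for greedy search, and for threshold accepting with summable thresholds.
\end{rem}

\section{Examples\label{sec:ex}}

In this section the input is a $(d+1)$-dimensional Sobol' or Faure sequence, $(A_1)$ holds and $x^0$ is arbitrary.

\begin{corollary}\label{cor:1}
Let $\varphi$ be real analytic near $\setX$, or else continuous, semialgebraic and constant on no non-empty open set.
\begin{enumerate}
\item For the Gaussian, Cauchy and ASA walks with any fixed scale, $\varphi(x^n)\to\varphi^*$.
\item For the Cauchy walk with non-increasing scales such that $\underline\sigma_n=n^{-o(1)}$, we have $\varphi(x^n)\to\varphi^*$ and $\varphi^*-\max_{k\leq n}\varphi(x^k)=O(n^{-\tau})$ for some $\tau>0$.
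\end{enumerate}
\end{corollary}

Thus a single deterministic algorithm with a vanishing scale, such as the Cauchy walk with $T_n=n^{-2}$ and $\sigma_{n,i}=e^{-\sqrt{\log n}}$, maximizes every real analytic function on the cube.

\begin{corollary}\label{cor:2}
Let $d\geq2$, and let $\varphi_0$ be smooth near $\setX$ and satisfy the boundary condition in $(D_3)$. Then, for almost every $a$ in a neighbourhood of $0\in\R^d$, the function $\varphi(x)=\varphi_0(x)+a\cdot x$ satisfies $(D_3)$. For such $a$, $\varphi(x^n)\to\varphi^*$ for all kernels satisfying $(C_3)$.
\end{corollary}

\section{Proofs and auxiliary results\label{sec:proofs}}

\subsection{Preliminaries}

The first lemma is essentially \citet[Lemmas 4 and 5]{GB17}.

\begin{lemma}\label{lem:tv}
Under $(A_1)$ and $(B_2)$, we have $\varphi(y^n)\leq\varphi(x^n)$ for all $n$, and $\sum_n|\varphi(x^n)-\varphi(x^{n-1})|\leq V$ for some $V<\infty$ not depending on $x^0$. In particular, $\varphi(x^n)$ converges.
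\end{lemma}
\begin{proof}
Only downward proposals can be rejected, which gives the first claim. If $b^{k-1}\leq n<b^k$, then $w^n\geq b^{-k}\geq1/(bn)$, because $w^0$ already occupies $[0,b^{-k})$. Step $n$ therefore decreases $\varphi$ by at most $T_n\log(bn)$. Take $V=\varphi^*-\min\varphi+2\sum_nT_n\log(bn)$.
\end{proof}

A box $W\subset[0,1)^d$ of volume $|W|>0$ contains an elementary box of volume at least $(2b)^{-d}|W|$. It is also covered by at most $2^d$ elementary boxes of volume at most $b^d|W|$. Hence there is a constant $C=C(b,t,d)$ such that:
\begin{itemize}
\item[(N1)] among any $C/|W|$ or more consecutive terms of $(u^n)$, at least one lies in $W$;
\item[(N2)] among any $L$ consecutive terms, at most $C(L|W|+1)$ lie in $W$.
\end{itemize}

We call a sequence $(r^j)$ in $\R^d$ \emph{separated} if $r^j_i\neq r^k_i$ for all $i$ and all $j\neq k$. The next lemma describes the local limits of a triangular sequence.

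\begin{lemma}\label{lem:limit}
Assume $(B_1)$. Let $\nul\subset\R^d$ be null, let $\blk_k$ be blocks whose lengths tend to infinity, and let $E_k\subseteq\blk_k$ satisfy $|E_k|\geq\theta|\blk_k|$ for some $\theta>0$. After passing to a subsequence, there exist $n_k\in E_k$, $v\notin\nul$ and a separated sequence $(r^j)_{j\geq1}$ in $\Q^d$ with the following properties. For each $j$, we have $n_k+j\in\blk_k$ for large $k$, and
$$
\lim_{k\to\infty}u^{n_k+j}=v+r^j\in(0,1)^d.
$$
Moreover, every tail of $(v+r^j)_{j\geq1}$ is dense in $[0,1]^d$.
\end{lemma}
\begin{proof}
Add to $\nul$ all points having a rational coordinate. Choose $m_0$ with $\sum_{j\geq1}jb^{-j-m_0}\leq\theta/2$. Let $E'_k$ consist of those $n\in E_k$ such that $n$ and $n+j$ share a block of length $b^{j+m_0}$ for every $j$ with $b^{j+m_0}\leq|\blk_k|$. Then $|E'_k|\geq\theta|\blk_k|/2$.

Let $\mathcal V$ be the compact set of subsequential limits of sequences $(u^{n_k})$ with $n_k\in E'_k$. Suppose that $\mathcal V$ is null. For some $m$, the elementary cubes of side $b^{-m}$ within distance $b^{-m}$ of $\mathcal V$ then have total volume less than $\theta/2$. For large $k$ they contain $u^n$ for all $n\in E'_k$, which contradicts the $(t,d)$ property. We can therefore choose $v\in\mathcal V\setminus\nul$ and, along a subsequence, $n_k\in E_k'$ with $u^{n_k}\to v$.

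For fixed $j$ and large $k$, the difference $u^{n_k+j}-u^{n_k}$ lies in the finite set $b^{-j-m_0}\Z^d\cap[-1,1]^d$. Along a diagonal subsequence it is eventually equal to some $r^j$. Triangularity shows that $(r^j)$ is separated, and $v+r^j\in(0,1)^d$ because its coordinates are irrational. Finally, (N1) for closed boxes passes to the limit, which gives density.
\end{proof}

The following consequence of Sard's theorem allows us to differentiate countably many constraints at once, even if their common zero set is very irregular.

\begin{lemma}\label{lem:section}
Let $\mathcal G$ be a countable family of smooth real functions, each defined on an open subset of $\R^d\times\R^d$. There is a null set $\nul\subset\R^d$ with the following property. For every $z\in\R^d$ and $v^0\notin\nul$, there is a smooth map $h$, defined near $v^0$ and satisfying $h(v^0)=z$, such that $v\mapsto g(h(v),v)$ has zero Taylor series at $v^0$ for every $g\in\mathcal G$ with $g(z,v^0)=0$.
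\end{lemma}
\begin{proof}
For $k=2d,\dots,0$ we construct a countable family $\mathcal M_k$ of smooth maps from open subsets of $\R^k$ into $\R^{2d}$. The family $\mathcal M_{2d}$ consists of the identity. For $k\geq1$, $\psi\in\mathcal M_k$, $g\in\mathcal G$ and a multi-index $\mathbf m$, possibly zero, the set
$$
\{\partial^{\mathbf m}(g\circ\psi)=0,\ \nabla\partial^{\mathbf m}(g\circ\psi)\neq0\}
$$
is a submanifold of dimension $k-1$. Cover it by countably many parametrizations, and put their compositions with $\psi$ into $\mathcal M_{k-1}$.

Let $\pi(z,v)=v$, and let $\nul$ be the union of the sets of critical values of all the maps $\pi\circ\psi$. It is null by Sard's theorem. Given $(z,v^0)$ with $v^0\notin\nul$, write $(z,v^0)=\psi(p)$ with $\psi\in\mathcal M_k$ and $k$ minimal. Then $\pi\circ\psi$ is a submersion at $p$. So $k\geq d$, and $\pi\circ\psi$ has a smooth local right inverse $s$ with $s(v^0)=p$. Define $h$ by $\psi(s(v))=(h(v),v)$. If $g(z,v^0)=0$, then all derivatives of $g\circ\psi$ vanish at $p$. Otherwise $p$ would lie in one of the submanifolds above, contradicting the minimality of $k$.
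\end{proof}

\subsection{Auxiliary results}

Our goal here is Lemma \ref{lem:key}, on which all three theorems rest. Lemmas \ref{lem:one} and \ref{lem:det} prepare it for the Cauchy and ASA shapes.

For a smooth shape, \eqref{eq:q} defines a smooth map on $\R^d\times(0,1)^d$, which we call the \emph{branch} of $q_\sigma$. For the ASA shape, $G(z)=\pm\log(1\pm z)$ according to the sign of $z$. We use the lower sign for $G(-x_i/\sigma_i)$, the upper sign for $G((1-x_i)/\sigma_i)$, and either sign on the left of \eqref{eq:q}. This gives $2^d$ branches, all smooth near $\setX\times(0,1)^d$, and at each point $q_\sigma$ agrees with one of them.

Now fix the Cauchy or the ASA shape, a scale $\sigma$ and a separated sequence $r^1,\dots,r^N$ in $(0,1)^d$. Let $z^0,\dots,z^N$ be smooth maps of $v\in\R^d$, defined near $0$, such that $z^j(0)\in\setX$ and
\begin{equation}\label{eq:chain}
z^j(v)=q^j\big(z^{j-1}(v),v+r^j\big),\qquad j\in1:N,
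\end{equation}
where each $q^j$ is a branch of $q_\sigma$. Let $J^j$ be the Jacobian matrix of $z^j$. We identify smooth functions with their Taylor series at $0$, and work in the fraction field $\mathbb F$ of $\C[[v_1,\dots,v_d]]$. We write $\td$ for transcendence degree, taken over $\C$ unless another field is indicated. We use the following case of \citet[Theorem 3]{Ax}.

\medskip\noindent\textbf{Ax's theorem.} \emph{If $n\geq1$ and $\lambda_1,\dots,\lambda_n\in\C[[v_1,\dots,v_d]]$ are linearly independent over $\Q$ modulo $\C$, then $\td\C(\lambda_1,\dots,\lambda_n,e^{\lambda_1},\dots,e^{\lambda_n})\geq n+1$.}
\medskip

Let $\iota=\sqrt{-1}$. Put $\omega=2\iota$ for the Cauchy shape, where $G=\arctan$, and $\omega=1$ for the ASA shape. With the signs prescribed by the branch $q^j$, define
$$
\alpha^j_i=\omega G\Big(\frac{-z^{j-1}_i}{\sigma_i}\Big),\qquad
\beta^j_i=\omega G\Big(\frac{1-z^{j-1}_i}{\sigma_i}\Big)-\alpha^j_i,\qquad
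\gamma^j_i=\omega G\Big(\frac{z^j_i-z^{j-1}_i}{\sigma_i}\Big).
$$
The constant term of $\beta^j_i/\omega$ is a positive real number, and
\begin{equation}\label{eq:logs}
\gamma^j_i=\alpha^j_i+(v_i+r^j_i)\beta^j_i,\quad
e^{\alpha^j_i}=P(z^{j-1}_i),\quad e^{\beta^j_i}=Q(z^{j-1}_i),\quad e^{\gamma^j_i}=R(z^j_i-z^{j-1}_i).
\end{equation}
The rational functions $P,Q,R$, whose dependence on $i$ and on the branch we suppress, are
\begin{align*}
\text{Cauchy:}\quad&R(z)=\frac{\sigma_i+\iota z}{\sigma_i-\iota z},&&P(z)=R(-z),&&Q(z)=\frac{R(1-z)}{R(-z)};\\
\text{ASA:}\quad&R(z)=\Big(1\pm\frac z{\sigma_i}\Big)^{\pm1},&&P(z)=\frac{\sigma_i}{\sigma_i+z},&&Q(z)=\Big(1+\frac z{\sigma_i}\Big)\Big(1+\frac{1-z}{\sigma_i}\Big).
\end{align*}
Set $(\zeta_0,\zeta_1)=(1-\iota\sigma_i,\iota\sigma_i)$ in the first case and $(\zeta_0,\zeta_1)=(1+\sigma_i,-\sigma_i)$ in the second. In both cases:
\begin{itemize}
\item[(R1)] $P$ and $R$ have degree one, and $Q$ has degree two, with simple zeros $\zeta_0$ and $\zeta_1$;
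\item[(R2)] $P$ has a pole at $\zeta_1$ and is finite and non-zero at $\zeta_0$, while $R$ is finite and non-zero at $0$ and at $\pm(\zeta_0-\zeta_1)$.
\end{itemize}

\begin{lemma}\label{lem:one}
For each $i\in1:d$, $\td\C(\beta^1_i,\dots,\beta^N_i)\geq(N-5)/2$.
\end{lemma}
\begin{proof}
We drop the index $i$, so that $v$ stands for $v_i$. Let $p$ be the largest index such that $z^p$ is algebraic over $\C(z^0,\dots,z^{p-1})$, with $p=0$ if there is none. Then $z^{p+1},\dots,z^N$ are algebraically independent. In Steps 1--3 we assume that $p\geq2$ and show that $z^0,\dots,z^{p-2}$ are algebraically independent too.

\emph{Step 1: equality in Ax's theorem.} Let $\Lambda$ be the $\Q$-span of $\C$ and of the $\alpha^k,\beta^k,\gamma^k$ with $k\leq p$. Let $\Gamma$ be the $\Q$-span of $\beta^1,\dots,\beta^p$. Let $L$ and $B$ be the $\C$-spans of $\Lambda$ and $\Gamma$, and put $n=\dim_\Q\Lambda/\C$ and $m=\dim_\Q(\Gamma+\C)/\C$. By \eqref{eq:logs}, $n\geq1$ and $vB\subseteq L$.

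As $\beta$ runs through a basis of $B$, the elements $v\beta\otimes1-\beta\otimes v$ of $L\otimes_\C\C(v)$ are linearly independent over $\C(v)$. To see this, clear denominators and compare the terms of highest degree. These elements lie in the kernel of the multiplication map into $\mathbb F$. The $\C(v)$-span of $L$ thus has dimension at most $\dim L/B$. Since it contains $1$, we get $\td\C(v,L)\leq\dim L/B$.

By the choice of $p$, the series $z^0,\dots,z^p$ are algebraic over $\mathbb E=\C(e^{\beta^1},\dots,e^{\beta^p})$, and hence so is $e^\lambda$ for every $\lambda\in\Lambda$. Ax's theorem gives
$$
n+1\leq\td\mathbb E+\dim\frac{L}{B+\C}+\dim\frac{B+\C}{B}\leq m+(n-m)+1.
$$
All three terms therefore attain their upper bounds. This means that:
\begin{itemize}
\item[(a)] $\td\mathbb E=m$;
\item[(b)] elements of $\Lambda$ that are $\Q$-independent modulo $\Gamma+\C$ are $\C$-independent modulo $B+\C$;
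\item[(c)] $B\cap\C=\{0\}$, and in particular $\dim_\Q\Gamma=m$.
\end{itemize}

\emph{Step 2: a valuation.} The $\Q$-linear map that sends $\beta\in\Gamma$ to the constant term of $\beta/\omega$ is positive at every $\beta^k$. Perturb it to an injective $\Q$-linear map $\mu:\Gamma\to\R$ with the same property. By (a) and (c), the exponentials of a basis of $\Gamma$ are algebraically independent. The field they generate over $\C$ therefore has a monomial valuation, trivial on $\C$, with $\val(e^\beta)=\mu(\beta)$ for each basis element $\beta$. Extend it to a real valuation of the algebraic closure of this field in $\mathbb F$. Then $\mu(\lambda):=\val(e^\lambda)$ extends $\mu$ to a $\Q$-linear map on $\Lambda$ that vanishes on $\C$.

For $k\leq p$ we have $\val Q(z^{k-1})=\mu(\beta^k)>0$. By (R1), there is $\chi_k\in\{0,1\}$ such that $\val(z^{k-1}-\zeta_{\chi_k})=\mu(\beta^k)$. By (R2), $\mu(\alpha^k)=-\chi_k\mu(\beta^k)$ for $k\leq p$, and $\mu(\gamma^k)=0$ for $k\leq p-1$. Therefore
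$$
\eta^k:=\gamma^k-\alpha^k-\chi_k\beta^k=(v+r^k-\chi_k)\beta^k\in\ker\mu,\qquad k\leq p-1.
$$

\emph{Step 3: independence.} Since $\mu$ is injective on $\Gamma$, a $\Q$-basis of $\ker\mu$ modulo $\C$ is independent modulo $\Gamma+\C$. By (b) and (c), the $\C$-span of $\ker\mu$ meets $B$ only in $0$. Suppose that $\sum_{k<p}c_k\beta^k=0$ is a non-trivial complex relation with minimal support. Then
$$
\sum_{k<p}c_k(r^k-\chi_k)\beta^k=\sum_{k<p}c_k\eta^k
$$
belongs to both spaces, and so it vanishes. The numbers $r^k-\chi_k$ are distinct, because the $r^k$ are distinct points of $(0,1)$. The support has at least two elements, because no $\beta^k$ is zero. A combination of the two relations is then a non-trivial relation with smaller support, which is impossible. So $\beta^1,\dots,\beta^{p-1}$ are linearly independent, and they extend to a basis of $\Gamma$. Their exponentials $Q(z^0),\dots,Q(z^{p-2})$ are thus algebraically independent, and so are $z^0,\dots,z^{p-2}$.

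\emph{Step 4: conclusion.} We may assume that $N>5$. For any value of $p$, we have found $s+1\geq(N-1)/2$ consecutive terms $z^a,\dots,z^{a+s}$ that are algebraically independent. Consider the $2s$ series $\beta^k$ and $\gamma^k-\alpha^k$ with $a<k\leq a+s$. They are $\Q$-independent modulo $\C$. Indeed, the exponential of $\gamma^k-\alpha^k$ is the only one among their exponentials with an irreducible factor involving both $z^{k-1}$ and $z^k$, and the $Q(z^{k-1})$ depend on distinct variables. These series and their exponentials lie in $\C(v,z^a,\dots,z^{a+s},\beta^{a+1},\dots,\beta^{a+s})$. By Ax's theorem,
$$
\td\C(\beta^{a+1},\dots,\beta^{a+s})\geq(2s+1)-(s+2)\geq(N-5)/2.\qedhere
$$
\end{proof}

We now bring the $d$ coordinates together. The bookkeeping below, which tracks transcendence degree minus linear dimension, is the predimension method used for exponential fields by \citet{Zilber}.

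\begin{lemma}\label{lem:det}
There is an integer $N_d$, depending only on $d$, such that for every chain \eqref{eq:chain} with $N\geq N_d$, the Taylor series of $\det J^j$ is non-zero for some $j\in1:N_d$.
\end{lemma}
\begin{proof}
Let $\K_0$ be the field generated over $\C$ by the entries of $v$, $z^0$ and $J^0$, and let $\Lambda_0=\C$. For $j\geq1$, define fields and $\Q$-vector spaces by
\begin{align*}
\K'_j&=\K_{j-1}(\alpha^j_i,\beta^j_i:i\in1:d),&\Lambda'_j&=\Lambda_{j-1}+\textstyle\sum_i(\Q\alpha^j_i+\Q\beta^j_i),\\
\K_j&=\K'_j(z^j_i:i\in1:d),&\Lambda_j&=\Lambda'_j+\textstyle\sum_i\Q\gamma^j_i.
\end{align*}
By \eqref{eq:logs}, each space is contained in the corresponding field, and its exponentials are algebraic over that field. Also $\K'_j(z^j_i)=\K'_j(e^{\gamma^j_i})$, by (R1). Hence
$$
\td(\K'_j/\K_{j-1})\leq\dim\Lambda'_j/\Lambda_{j-1},\qquad\td(\K_j/\K'_j)\leq\dim\Lambda_j/\Lambda'_j.
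$$
Call $j$ \emph{neutral} if both are equalities. The integer $\td\K_j-\dim\Lambda_j/\C$ is non-increasing in $j$, and it drops at each index that is not neutral. It is at most $D:=d^2+2d$ at $j=0$, and it is non-negative by Ax's theorem. So at most $D$ indices are not neutral. At a neutral index $j$:
\begin{itemize}
\item[(i)] elements of $\Lambda'_j$ that are linearly independent modulo $\Lambda_{j-1}$ are algebraically independent over $\K_{j-1}$;
\item[(ii)] if $(\gamma^j_i)_{i\in I}$ is linearly independent modulo $\Lambda'_j$, then $(z^j_i)_{i\in I}$ is algebraically independent over $\K'_j$.
\end{itemize}

\emph{Step 1. If $j<N$ is neutral and $(\gamma^j_i)_{i\in I}$ is independent modulo $\Lambda'_j$, then $(\beta^{j+1}_i)_{i\in I}$ is independent modulo $\Lambda_j$.}
Extend $(\gamma^j_i)_{i\in I}$ to a basis $(\gamma^j_i)_{i\in I'}$ of $\Lambda_j/\Lambda'_j$. Exponentiating a linear relation with integer coefficients gives
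$$
\prod_{i\in I}Q(z^j_i)^{n_i}=c\prod_{i\in I'}R(z^j_i-z^{j-1}_i)^{m_i},
$$
with $c$ algebraic over $\K'_j$. By (ii), this is an identity between rational functions of the variables $z^j_i$, $i\in I'$. If $n_i\neq0$, the left side, as a function of $z^j_i$, has at least three distinct zeros and poles on the projective line. The right side has at most two. So all the $n_i$ vanish.

\emph{Step 2. If $j$ is neutral and $\beta^j_i\notin\Lambda_{j-1}$ for each $i\in I$, then $(\gamma^j_i)_{i\in I}$ is independent modulo $\Lambda'_j$.}
A relation would give $\sum_{i\in I}n_i(v_i+r^j_i)\beta^j_i\in\Lambda'_j$. Choose a basis of $\Lambda'_j$ modulo $\Lambda_{j-1}$, and let $c_{i\lambda}\in\Q$ be the coefficient of the basis element $\lambda$ in $\beta^j_i$. By (i) we may compare coefficients over $\K_{j-1}$. This gives $\sum_in_ic_{i\lambda}(v_i+r^j_i)\in\Q$, so that $n_ic_{i\lambda}=0$ for all $i$ and $\lambda$. For each $i\in I$ some $c_{i\lambda}$ is non-zero, and hence $n_i=0$.

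\emph{Step 3. Suppose that all indices in $(j_0,j_1]$ are neutral, where $j_1=j_0+2(D+3dj_0)+8$. Then for each $i$ there is $j\in(j_0,j_1)$ with $\beta^j_i\notin\Lambda_{j-1}$.}
Suppose that this fails for some $i$, and let $j$ range over $(j_0,j_1-2]$. By Step 1, $\gamma^j_i\in\Lambda'_j$ for all these $j$. For each $j$ choose a basis of $\Lambda'_j$ modulo $\Lambda_{j-1}$, and let $\mathcal L$ be the union of these bases. By (i), $\mathcal L$ is algebraically independent over $\K_{j_0}$. Put
$$
\Bbbk=\C(v_{i'}:i'\neq i),\qquad\mathcal W=\K_{j_0}\oplus\bigoplus_{\lambda\in\mathcal L}\Bbbk\lambda.
$$
By induction, $\Lambda_j\subseteq\mathcal W$. Indeed, $\Lambda_{j-1}\subseteq\mathcal W$ gives $\Lambda'_j\subseteq\mathcal W$, which covers $\gamma^j_i$, while $\gamma^j_{i'}\in\alpha^j_{i'}+\Bbbk\beta^j_{i'}$ for $i'\neq i$. Thus $\beta^j_i$ and $v_i\beta^j_i$ both lie in $\mathcal W$. Since $v_i\notin\Bbbk$, the coefficient of every $\lambda$ in $\beta^j_i$ must vanish. Hence $\beta^j_i\in\K_{j_0}$ for all these $j$. Lemma \ref{lem:one}, applied to the chain $z^{j_0},\dots,z^{j_1-2}$, now gives
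$$
(j_1-j_0-7)/2\leq\td\K_{j_0}\leq D+3dj_0,
$$
contrary to the choice of $j_1$.

\emph{Step 4: conclusion.} Starting from $0$, iterate the map $j_0\mapsto j_1$ a total of $D+1$ times, and let $N_d$ be the result. One of the $D+1$ intervals $(j_0,j_1]$ so obtained contains only neutral indices. Within it, Steps 2 and 1 show that the property $\beta^j_i\notin\Lambda_{j-1}$ passes from $j$ to $j+1$. By Step 3, it holds for all $i$ at $j=j_1-1$.

From now on let $j=j_1$. Applying Steps 2, 1 and 2 with $I=1:d$, we find that $(\beta^j_i)_i$ is independent modulo $\Lambda_{j-1}$ and that $(\gamma^j_i)_i$ is independent modulo $\Lambda'_j$. By (i) and (ii), the $2d$ series $\beta^j_i,z^j_i$ are algebraically independent over $\K_{j-1}$.

Differentiating \eqref{eq:logs} gives, for every $k$,
$$
\frac{R'}{R}(z^k_i-z^{k-1}_i)\,\nabla(z^k_i-z^{k-1}_i)=\Big(\frac{P'}{P}+(v_i+r^k_i)\frac{Q'}{Q}\Big)(z^{k-1}_i)\,\nabla z^{k-1}_i+\beta^k_i\nabla v_i.
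$$
Hence $J^k=A^kJ^{k-1}+\diag(c^k_i\beta^k_i)$, where the entries of $A^k$ and the non-zero series $c^k_i$ lie in $\C(v,z^{k-1},z^k)$. By induction, $J^k$ has entries in $\K_k$. So $\det J^j$ is a polynomial in $\beta^j_1,\dots,\beta^j_d$ with coefficients in $\K_{j-1}(z^j)$, and the coefficient of $\beta^j_1\cdots\beta^j_d$ is $\prod_ic^j_i\neq0$. By algebraic independence, $\det J^j\neq0$.
\end{proof}

We can now prove that a hypersurface cannot confine the walk. Let $\Psi:(0,1)^d\to\R^d$ apply the quantile function of Student's $t_\nu$ distribution to each coordinate. Let $q$ be one of the following maps:
\begin{enumerate}
\item[(I)] $q_\sigma$, for a smooth shape with $(\log f)''<0$;
\item[(II)] the untruncated walk $q(z,u)=z+\Psi(u)$, with state space $\R^d$;
\item[(III)] $q_\sigma$, for the Cauchy or the ASA shape.
\end{enumerate}
A \emph{path in $S$} with \emph{base} $v$ and \emph{offsets} $(r^j)$ is a finite or infinite sequence $z^0,z^1,\dots$ in $S$ such that $v+r^j\in(0,1)^d$ and $z^j=q(z^{j-1},v+r^j)$ for $j\geq1$.

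\begin{lemma}\label{lem:key}
Let $S$ be a thin subset of the state space and let $\mathcal R\subset\R^d$ be countable. The bases of the infinite paths in $S$ with separated offsets in $\mathcal R$ form a null set. In case (III), the same is true of the paths with $N_d$ steps.
\end{lemma}
\begin{proof}
Each finite list of offsets in $\mathcal R$ and of branches of $q$ defines a smooth map $\Phi(z,v)$, which gives the endpoint reached from $z$ with base $v$. Apply Lemma \ref{lem:section} to the countable family of functions $g\circ\Phi$, where the sets $\{g=0\}$ are the hypersurfaces covering $S$.

Suppose that a path as in the statement has base $v^0\notin\nul$, and take the map $h$ associated with $v^0$ and the initial point of the path. Let $\Phi_j$ correspond to its first $j$ steps. Put $z^j(v)=\Phi_j(h(v),v)$, with Jacobian matrix $J^j$. For each $j\geq1$ there is a function $g$, with non-vanishing gradient, such that $g(z^j(v))$ has zero Taylor series at $v^0$. So does $\nabla g(z^j)^\top J^j$. Hence $\det J^j$ has zero Taylor series at $v^0$ for every $j\geq1$. In case (III) this contradicts Lemma \ref{lem:det}, applied with the origin moved to $v^0$.

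In cases (I) and (II) we only need the values at $v^0$. There
$$
J^j=\diag(a^j)J^{j-1}+\diag(c^j),
$$
where $a^j_i$ and $c^j_i$ are the derivatives $\partial y_i/\partial x_i$ and $\partial y_i/\partial u_i$ of $y=q(x,u)$ at step $j$. We claim that $0<a^j_i\leq1$, and that $c^j_i\geq c$ for a constant $c>0$. In case (II) this holds because the density is bounded. In case (I), drop the index $i$ and write $f_\sigma(z)=f(z/\sigma)$. Then \eqref{eq:q} gives
$$
\frac{\partial y}{\partial x}=1-\frac{(1-u)f_\sigma(-x)+uf_\sigma(1-x)}{f_\sigma(y-x)},\qquad
\frac{\partial y}{\partial u}=\frac{\int_{-x}^{1-x}f_\sigma}{f_\sigma(y-x)}.
$$
The second expression is bounded below by a positive constant, and the first is less than $1$. The first is also positive, by \eqref{eq:q} and the strict concavity of $f\circ G^{-1}$, whose derivative is $(\log f)'\circ G^{-1}$. This proves the claim.

Put $A^j=\prod_{k\leq j}\diag(a^k)$. Then
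$$
J^j=A^j\Big(J^0+\sum_{k=1}^j(A^k)^{-1}\diag(c^k)\Big).
$$
The sum is a diagonal matrix whose diagonal entries are at least $cj$. So $J^j$ is invertible for large $j$, which is again a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

Let $l=\lim_n\varphi(x^n)$ and suppose that $l<\varphi^*$. Let $\nul$ be the null set given by Lemma \ref{lem:key} for $q=q_\sigma$, $S=\setX_l$ and $\mathcal R=\Q^d$. Apply Lemma \ref{lem:limit} with $E_k=\blk_k=\{b^k,\dots,2b^k-1\}$. Along a further subsequence, $x^{n_k+j}\to\xi^j\in\setX_l$ for every $j\geq0$. By continuity and Lemma \ref{lem:tv},
\begin{equation}\label{eq:limit}
\xi^j\in\big\{\xi^{j-1},\,q(\xi^{j-1},v+r^j)\big\},\qquad\varphi\big(q(\xi^{j-1},v+r^j)\big)\leq l.
\end{equation}
The steps at which $\xi^j\neq\xi^{j-1}$ form a path in $\setX_l$ with base $v$ and separated rational offsets. Since $v\notin\nul$, this path is finite. So $\xi^j$ is equal to a fixed point $\xi$ for all large $j$. Every tail of $(v+r^j)$ is dense, and $q(\xi,\cdot)$ is continuous and onto $\setX$. Thus \eqref{eq:limit} gives $\varphi\leq l$ on $\setX$, a contradiction.\qed

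\subsection{Proof of Theorem \ref{thm:2}\label{sub:p2}}

Here \emph{definable} means definable in the structure $\R_{\mathrm{an}}$ of globally subanalytic sets. This class contains the semialgebraic sets and the bounded subanalytic sets, and it is closed under first-order definitions. Thus $\varphi$ is definable. So is $\arctan$, because $\arctan z=\pi/2-\arctan(1/z)$ for $z>1$. By \eqref{eq:q}, the Cauchy map $(\sigma,x,u)\mapsto q_\sigma(x,u)$ is definable. We use three standard facts \citep{vdDM}.
\begin{itemize}
\item[(O1)] A positive definable function $\eta(s)$ of small $s>0$ satisfies $\eta(s)>s^a$ for some integer $a\geq1$ and all small enough $s$.
\item[(O2)] The sets in a definable family have a bounded number of connected components.
\item[(O3)] The boundary of a definable set has empty interior. A definable subset of $\R^d$ with empty interior is a finite union of analytic submanifolds of dimension less than $d$, and hence is thin.
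\end{itemize}

\emph{Step 1: a quantitative form of Lemma \ref{lem:key}.} Let $N=N_d$. For small $s>0$, let $\Pi_s$ be the compact set of parameters $p=(\sigma,l,r^1,\dots,r^N)$ such that
$$
\sigma\in[s,1/s]^d,\quad\min\varphi\leq l\leq\varphi^*-s,\quad r^j\in[-1,1]^d,\quad|r^j_i-r^k_i|\geq s\ \text{ for all }i\text{ and }j\neq k.
$$
For $p\in\Pi_s$ and $0\leq\eta\leq s/2$, let $E(p,\eta)$ be the set of $v\in[0,1]^d$ such that every $v+r^j$ lies in $[0,1]^d$ and such that there exist $z^0,\dots,z^N\in\setX$ and scales $\sigma^1,\dots,\sigma^N$ with
$$
z^j=q_{\sigma^j}(z^{j-1},v+r^j),\qquad\|\sigma^j-\sigma\|\leq\eta,\qquad|\varphi(z^j)-l|\leq\eta\qquad\text{for all }j.
$$
For fixed $s$, the triples $(p,\eta,v)$ with $v\in E(p,\eta)$ form a compact set. Each $E(p,0)$ is null, by (O3) and Lemma \ref{lem:key}. By compactness, there is $\eta>0$ such that no $E(p,\eta)$ with $p\in\Pi_s$ contains a closed cube of side $s$. The supremum of such $\eta$ is a definable function of $s$. By (O1), there is $a$ such that, for small $s$, no $E(p,s^a)$ contains such a cube.

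We deduce that, when $s$ is a small power of $b$,
\begin{equation}\label{eq:cover}
E(p,s^a)\text{ meets at most }Cs^{1-d}\text{ elementary cubes of side }s,
\end{equation}
with $C$ independent of $s$ and of $p\in\Pi_s$. The argument is a classical one \citep[see][]{YC}. The boundary $Y$ of $E(p,s^a)$ is null, so some translate of the lattice $s\Z^d$ avoids it. Every closed cell of this lattice that meets $E(p,s^a)$ must meet $Y$. Take a face of the cell that meets $Y$ and has least dimension $e$, so that $e\geq1$. Its relative interior contains a whole component of $Y\cap H$, where $H$ is the affine hull of the face. There are $O(s^{e-d})$ such planes $H$ meeting $[0,1]^d$, and each contributes $O(1)$ components by (O2). Each face belongs to at most $2^d$ cells, and each cell meets at most $3^d$ elementary cubes of side $s$. This proves \eqref{eq:cover}.

\emph{Step 2: choice of parameters.} By uniform continuity and (O1), there is an integer $a_1\geq1$ such that, for small $\epsilon$,
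\begin{equation}\label{eq:cont}
|\varphi(q_\sigma(x,u))-\varphi(q_{\sigma'}(x,u'))|\leq\epsilon
\end{equation}
whenever $\sigma,\sigma'\in[\epsilon,1/\epsilon]^d$, $\|\sigma-\sigma'\|\leq\epsilon^{a_1}$ and $\|u-u'\|\leq\epsilon^{a_1}$. Put
$$
a_2=a_1d^2N+1,\qquad\tau=\frac1{a_2(d+a)+1}.
$$
Let $n$ be large, with $\underline\sigma_n\geq n^{-\tau}$. Let $\epsilon$ be the power of $b$ in $(n^{-\tau}/b,n^{-\tau}]$, and set
$$
s=\epsilon^{a_2},\qquad L=b^t\epsilon^{-a_1d},\qquad L'=b^NL,\qquad M=b^ts^{-d}.
$$
Then $L'\leq1/s\leq M$ and $Ms^{-a}=o(n)$. Also $\sigma_k\in[\epsilon,1/\epsilon]^d$ for all $k\leq n$.

\emph{Step 3: counting.} Suppose that $\varphi(x^k)<\varphi^*-\epsilon$ for all $k\in[n/2,n]$. By Lemma \ref{lem:tv} and $(C_2)$, the quantities $|\varphi(x^k)-\varphi(x^{k-1})|+\|\sigma_k-\sigma_{k-1}\|$, $k\geq2$, have sum at most $V+d\|\sigma_1\|$. Since $Ms^{-a}=o(n)$, their sum over some block $\blk\subset[n/2+1,n]$ of length $M$ is at most $s^a$. Let $\sigma$ and $l$ be the values of $\sigma_k$ and $\varphi(x^k)$ at the first index of $\blk$.

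Every block of length $L$ in $\blk$ contains an accepted proposal. Otherwise the state is equal to some $x$ throughout that block. Choose $u^*$ with $\varphi(q_\sigma(x,u^*))=\varphi^*$. The block contains an index $k$ with $\|u^k-u^*\|\leq\epsilon^{a_1}$. Then \eqref{eq:cont} gives $\varphi(x^k)\geq\varphi(y^k)\geq\varphi^*-\epsilon$, which we have excluded.

Now fix $k\in\blk$. The block of length $L'$ containing $k$ has at least $N$ accepted proposals. Let $k_1<\dots<k_N$ be the indices of the first $N$, and put $r^j=u^{k_j}-u^k$. By triangularity, $r^j\in(1/L')\Z^d$ and $p=(\sigma,l,r^1,\dots,r^N)\in\Pi_s$. The states $x^{k_1-1},x^{k_1},\dots,x^{k_N}$ show that $u^k\in E(p,s^a)$.

As $k$ ranges over $\blk$, the parameter $p$ takes at most $(3L')^{dN}$ values, while $u^k$ visits all $s^{-d}$ elementary cubes of side $s$. By \eqref{eq:cover},
$$
1\leq C(3L')^{dN}s=O(\epsilon).
$$
This is false for $n\geq n_0$, and none of the thresholds used depends on $x^0$. Since $\epsilon\leq n^{-\tau}$, the bound follows. The last assertion of the theorem holds because $\varphi(x^n)$ converges.\qed

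\subsection{Proof of Theorem \ref{thm:3}}

Normalize $f$ to be a probability density, so that $f(z)\sim c_\nu|z|^{-\nu-1}$ at infinity. In one coordinate, \eqref{eq:q} reads $u=F_\sigma(x,y)$, where $F_\sigma(x,\cdot)$ is the distribution function of the truncated step. For small $\sigma$, the normalizing constant $\int_{-x/\sigma}^{(1-x)/\sigma}f$ lies in $[1/4,1]$, and it tends to $1$ locally uniformly on $(0,1)$. This gives the following facts as $\sigma\to0$.
\begin{itemize}
\item[(K1)] For each $\theta>0$, $|y-x|=O(\sigma)$ uniformly over $x\in[0,1]$ and $u\in[\theta,1-\theta]$.
\item[(K2)] Fix $\kappa>0$ with $\int_\kappa^\infty f>1/4$, and fix $\delta>0$. For small $\sigma$, the conditions $u\geq3/4$ and $x\leq1-\delta$ imply $y-x\geq\kappa\sigma$. Likewise, $u\leq1/4$ and $x\geq\delta$ imply $y-x\leq-\kappa\sigma$.
\item[(K3)] $(y-x)/\sigma$ tends to the $u$-quantile of $f$, locally uniformly in $(x,u)\in(0,1)^2$.
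\item[(K4)] $\sigma^{-\nu}F_\sigma(x,y)\to c_\nu\int_0^y|s-x|^{-\nu-1}\,\mathrm ds$, locally uniformly on $\{0\leq y<x<1\}$. The symmetric statement holds for $1-F_\sigma$ on $\{0<x<y\leq1\}$.
\end{itemize}

Suppose that $\varphi(x^n)\to l<\varphi^*$. We work in the block $\blk=\{M,\dots,2M-1\}$, where $M=b^m$, and write $\sigma$ for the scale used there. All limits are taken as $m\to\infty$. Put $V_m=\sum_{n\in\blk}|\varphi(x^n)-\varphi(x^{n-1})|$. Then $V_m\to0$ and $M\sigma^2\geq M\sigma^{\nu d}\to\infty$.

\emph{Step 1: the state keeps returning to critical points.} For $x\in\setX$, let $W(x)$ be the box whose $i$th side is $[3/4,7/8]$ if $\partial_i\varphi(x)\geq0$, and $[1/8,1/4]$ otherwise. By (N1), there is $L_0$ such that any $L_0$ consecutive inputs visit each of these $2^d$ boxes. Call $n\in\blk$ \emph{calm} if $n+L_0\in\blk$ and $u^{n+1},\dots,u^{n+L_0}\in[\theta,1-\theta]^d$. By (N2), we can fix $\theta>0$ so that at least half of the indices in every sufficiently long subinterval of $\blk$ are calm.

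Let $n$ be calm. By (K1), the next $L_0$ states and proposals are within $O(\sigma)$ of $x^n$. At one of these steps the input lies in $W(x^n)$. By the boundary condition in $(D_3)$, the coordinate $x^n_i$ is bounded away from $1$ when $\partial_i\varphi(x^n)\geq0$, and away from $0$ otherwise. So, by (K2), that proposal moves every coordinate by at least $\kappa\sigma$ in the direction given by the sign of $\partial_i\varphi(x^n)$. By Taylor's formula and Lemma \ref{lem:tv}, this step changes $\varphi$ by at least $\kappa\sigma\|\nabla\varphi(x^n)\|-C\sigma^2$. Summing over $n$ gives
\begin{equation}\label{eq:ascent}
\sum_{n\text{ calm}}\big(\kappa\sigma\|\nabla\varphi(x^n)\|-C\sigma^2\big)_+\leq L_0V_m.
\end{equation}
This has two consequences.
\begin{itemize}
\item[(a)] Every subinterval of $\blk$ of length $\lceil1/\sigma\rceil$ contains an $n$ with $\|\nabla\varphi(x^n)\|=O(V_m+\sigma)=o(1)$.
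\item[(b)] All but $L_0V_m/\sigma^2=o(M)$ calm indices satisfy $\|\nabla\varphi(x^n)\|\leq(C+1)\sigma/\kappa$.
\end{itemize}
The critical points are non-degenerate, interior and finite in number. By (b), there are a critical point $c$ and constants $A,\theta_0>0$ such that, for infinitely many $m$, the set $E=\{n\in\blk:\|x^n-c\|\leq A\sigma\}$ has at least $2\theta_0M$ elements. In particular, $\varphi(c)=l$.

\emph{Step 2: $c$ is a local maximizer.} For these $m$, cut $\blk$ into blocks whose length is the largest power of $b$ not exceeding $M\sigma^2$. A proportion at least $\theta_0$ of these blocks have a proportion at least $\theta_0$ of their indices in $E$. On one of them, the total variation of $\varphi(x^n)$ is at most $V_m\sigma^2/\theta_0=o(\sigma^2)$. We obtain a sequence of blocks whose lengths tend to infinity. Along a subsequence, $(\varphi(x^n)-l)/\sigma^2$ converges uniformly on these blocks to a finite constant $l'$.

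Let $\phi(\xi)=\frac12\xi^\top\nabla^2\varphi(c)\xi$. The set $S=\{\phi=l'\}$ is thin. Let $\nul$ be the null set of Lemma \ref{lem:key} in case (II), with $\mathcal R=\Q^d$. Apply Lemma \ref{lem:limit} to the chosen blocks and their intersections with $E$. By (K3), along a further subsequence, $(x^{n_k+j}-c)/\sigma$ converges to a point $\xi^j$ for every $j\geq0$. By Taylor's formula, $\xi^j\in S$, and \eqref{eq:limit} holds with $\phi$, $l'$ and the untruncated walk in place of $\varphi$, $l$ and $q_\sigma$. As in the proof of Theorem \ref{thm:1}, the sequence $(\xi^j)$ is eventually constant, and therefore $\phi\leq l'$ on $\R^d$. The non-degenerate matrix $\nabla^2\varphi(c)$ is thus negative definite.

By $(D_3)$, $c$ is the only critical point in $\setX_l$. Hence the states provided by (a) are equal to $c+o(1)$.

\emph{Step 3: exits from $c$ must be frequent.} Write $I(z)=\{i:z_i\neq c_i\}$. Let $p\geq1$ be the minimum of $|I(z)|$ over all $z\neq c$ with $\varphi(z)\geq l$, and take a point $z$ attaining it. By $(D_3)$, a small change of the coordinates in $I(z)$ makes $z$ an interior point with $\varphi(z)>l$. Choose $\rho>0$ such that $B_{2\rho}(z)\subset\setX$, $\varphi>l$ on $B_{2\rho}(z)$, and $|z_i-c_i|>4\rho$ for $i\in I(z)$.

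Let $W$ be the box with sides $[F_\sigma(c_i,z_i-\rho),F_\sigma(c_i,z_i+\rho)]$ for $i\in I(z)$, and $[1/4,3/4]$ for the other $i$. By (K4), its volume is of exact order $\sigma^{\nu p}$. By (K1) and (K4), there is $\eta>0$ such that, for small $\sigma$,
$$
x\in B_\eta(c),\quad u\in W\quad\Longrightarrow\quad q_\sigma(x,u)\in B_{2\rho}(z).
$$
We take $\eta$ so small that $B_{2\eta}(c)\cap\setX_l=\{c\}$. Recall that $\varphi(y^n)\leq\varphi(x^n)\to l$. For large $m$, it follows that $x^{n-1}\notin B_\eta(c)$ whenever $n\in\blk$ and $u^n\in W$.

Call $n$ an \emph{exit} if $x^{n-1}\in B_\eta(c)$ and $x^n\notin B_\eta(c)$. Within $\blk$, the state is inside $B_\eta(c)$ at least once in every $\lceil1/\sigma\rceil$ steps. By (N1), it is outside at least once in every $O(\sigma^{-\nu p})$ steps. Since $\nu p\geq1$ and $M\sigma^{\nu p}\to\infty$, the block $\blk$ contains at least $\kappa'M\sigma^{\nu p}$ exits, for a constant $\kappa'>0$.

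\emph{Step 4: exits from $c$ must be rare.} At an exit, $x^{n-1}=c+o(1)$, and $x^n$ is within $o(1)$ of the compact set $S'=\setX_l\setminus\{c\}$. Every $z'\in S'$ has $|I(z')|\geq p$. If $|I|=p$, then every point $z'$ of the compact set $S'\cap(c+\R^I)$ has $I(z')=I$. By $(D_3)$ and the implicit function theorem, this set has zero $p$-dimensional measure.

Given $\epsilon>0$, we can therefore cover $S'$ by finitely many open boxes $O=\prod_iO_i$ as follows. Each box comes with a set $I_O\subseteq1:d$ such that $|I_O|\geq p$ and $c_i\notin\overline{O_i}$ for all $i\in I_O$. Moreover,
$$
\sum_{O:\,|I_O|=p}\varpi(O)\leq\epsilon,\qquad\text{where }\varpi(O)=\prod_{i\in I_O}c_\nu\int_{O_i}|s-c_i|^{-\nu-1}\,\mathrm ds.
$$
For large $m$, every exit lands in one of these boxes. By (K4), the inputs of the exits that land in $O$ lie in a box of volume at most $\sigma^{\nu|I_O|}(\varpi(O)+o(1))$. By (N2), the number of exits in $\blk$ is at most
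$$
CM\sigma^{\nu p}(\epsilon+o(1))+O(1),
$$
where $C=C(b,t,d)$. For $\epsilon<\kappa'/C$, this contradicts Step 3.\qed

\subsection{Proofs of Corollaries \ref{cor:1} and \ref{cor:2}}

The functions in Corollary \ref{cor:1} have subanalytic graphs. An analytic function that is constant on an open subset of $\setX$ is constant on $\setX$. So $(D_2)$ holds in both cases, hence also $(D_1)$, and Theorems \ref{thm:1} and \ref{thm:2} apply.

In Corollary \ref{cor:2}, the boundary condition persists for small $a$. The critical points are non-degenerate for almost every $a$, by Sard's theorem. For the last requirement of $(D_3)$, fix a non-empty $I\subseteq1:d$ and consider
$$
g(c,\xi)=\varphi_0(c+\xi)-\varphi_0(c)-\nabla\varphi_0(c)\cdot\xi,
$$
for $\xi\in\R^I\setminus\{0\}$ and for $c$ such that $\nabla^2\varphi_0(c)$ is negative definite. The derivative of $g$ in the direction $(\xi,-\xi)$ is $-\xi^\top\nabla^2\varphi_0(c)\xi>0$, so $g$ has no critical point. By parametric transversality, $0$ is a regular value of $g(c,\cdot)$ for all $c$ outside a null set. Discard the images of these finitely many null sets under $-\nabla\varphi_0$, which are null as well.

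For any remaining $a$, a local maximizer $c$ of $\varphi$ satisfies $a=-\nabla\varphi_0(c)$, and so $g(c,\xi)=\varphi(c+\xi)-\varphi(c)$. Given $z\in\setX_{\varphi(c)}\setminus\{c\}$, take $I=\{i:z_i\neq c_i\}$ and $\xi=z-c$. Regularity of the value $0$ gives $\partial_i\varphi(z)\neq0$ for some $i\in I$. Thus $(D_3)$ holds, and Theorem \ref{thm:3} applies.\qed

\end{document}
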